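# A corrected SQP method for monotone variational inequalities and a short proof of its convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Patriksson (2000, Theorem 4.3) states that a descent algorithm with linearized constraints, which contains an SQP method, converges globally for monotone variational inequalities, for every penalty parameter $r\ge 0$. We show by one-dimensional examples that this statement is false, so it cannot be proved as it stands. The iterates may stay at an infeasible point, or converge to a feasible point that is not a solution.

We change one step of the algorithm, which now monitors the maximum of the penalized gap function and the constraint violation. For the corrected algorithm we give a short proof of every conclusion of the theorem, for all $r\ge0$ and under the original hypotheses: a compact convex ground set, smooth convex constraints with a Slater point, and a monotone $C^1$ mapping. The proof needs no directional derivative of the gap function. For the unchanged algorithm, when $r=0$ or all iterates are feasible, the same argument shows that an infinite sequence of iterates approaches the solution set exactly when its constraint violation tends to zero.

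**Keywords:** Variational inequalities, gap function, sequential quadratic programming, global convergence, counterexample.

## 1 Introduction

The problem studied in this paper is to find $x^*\in X\cap G$ with

$$F(x^*)^{\mathrm T}(z-x^*)\ge 0,\qquad \forall z\in X\cap G, \tag{1}$$

where $G:=\{x\in\Re^n\mid g_i(x)\le0,\ i=1,\dots,m\}$. The hypotheses of [Pat00] are in force throughout. The set $X\subset\Re^n$ is compact and convex, each $g_i$ is convex and $C^2$, some $\bar x\in X$ has $g_i(\bar x)<0$ for all $i$, and $F$ is monotone and $C^1$ on $X$. We write $\nabla F$ and $\nabla g$ for the Jacobians.

Under these hypotheses, $x$ solves (1) exactly when it is part of a pair $(x,p)\in X\times\Re^m_+$ satisfying the Karush–Kuhn–Tucker (KKT) conditions

$$[F(x)+\nabla g(x)^{\mathrm T}p]^{\mathrm T}(z-x)\ge0\quad\forall z\in X,\qquad g(x)\le0,\qquad p^{\mathrm T}g(x)=0. \tag{2}$$

Sequential quadratic programming (SQP) methods replace $G$, at an iterate $x$, by the polyhedron

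$$T(x):=\{z\in\Re^n\mid g(x)+\nabla g(x)(z-x)\le0\}. \tag{3}$$

To measure progress, take a $C^1$ function $\varphi:X\times X\to\Re$ such that $\varphi(\cdot,x)$ is strictly convex and vanishes at $x$ together with its gradient. In particular, $\varphi\ge0$. For $\alpha>0$, define the gap function

$$\psi_\alpha(x):=\max_{z\in X\cap T(x)}L_\alpha(z,x),\qquad L_\alpha(z,x):=F(x)^{\mathrm T}(x-z)-\varphi(z,x)/\alpha. \tag{4}$$

Let $v(x):=\sum_{i=1}^m\max\{0,g_i(x)\}$, and put $\psi_{\alpha,r}:=\psi_\alpha+rv$ for $r\ge0$.

Regularized gap functions originate with Auchmuty [Auc89] and Fukushima [Fuk92]. Taji and Fukushima [TaF95, TaF96] combined them with linearized constraints. Their convergence results need more than monotonicity of $F$, and a value of $r$ that dominates the multipliers. Zhu and Marcotte [ZhM93, MaZ95] treated merely monotone mappings, with feasible iterates, by weakening the regularization whenever descent is insufficient. Patriksson [Pat00] joined these two ideas, and his Theorem 4.3 asserts primal–dual convergence for every $r\ge0$.

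We know of no later proof or correction of that theorem. The closest later work is by Bigi and Passacantando [BiP12, BiP15]. They prove convergence of descent methods for equilibrium problems with linearized constraints, using exact penalty functions whose parameter is updated.

**The theorem in [Pat00] is false as stated**, for two independent reasons. First, $\psi_\alpha$ can be negative outside $G$, and the algorithm may then never move again. Second, when $r>0$, its Armijo rule can jam at a kink of $v$.

We therefore prove the statement for a corrected algorithm. It has the same subproblems, directions and parameters, but its null step test and line search use the values of

$$M_\alpha(x):=\max\{\psi_{\alpha,r}(x),\,v(x)\}. \tag{5}$$

No hypothesis is added and no conclusion is dropped (Theorem 4.1). We also prove a restricted version for the unchanged algorithm (Theorem 4.4).

The proof is short because it works with the Lagrangean of (4) at a fixed multiplier. This gives a smooth upper bound on $\psi_\alpha$, which controls the line search. It also gives one inequality that bounds the multipliers and identifies the primal and dual limits together. The argument in [Pat00] uses the continuity of $x\mapsto T(x)$, a sensitivity theorem for constrained programs, and a limiting gap function for $\alpha=\infty$. None of these is needed here.

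Several ingredients are borrowed. Taking a maximum with the constraint violation is familiar from methods of centres and feasible directions [Hua67, PTM79]. Proposition 2.2 uses Danskin's argument [Dan66]. The Slater bound in Proposition 2.1(a) and the computation behind (12) follow [Pat00], and are proved again in full. Armijo tests based on the merit value are customary in gap function descent (cf. [PPP09]). For the unregularized gap function, a continuous-time counterpart of (14) underlies Hough's analysis of the Frank–Wolfe method [Hou26].

Section 2 derives two properties of the gap function. Section 3 states the algorithm, and Section 4 proves convergence. The counterexamples are in Section 5, and Section 6 contains closing remarks.

## 2 A merit function

Let $x\in X$. By (3), $x\in T(x)$ if and only if $x\in G$. By convexity,
$$g(x)+\nabla g(x)(\bar x-x)\le g(\bar x)<0.$$
Thus (4) is a strictly concave program on a compact set, with the Slater point $\bar x$. Denote its unique solution by $w_\alpha(x)$, and set

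$$\Lambda_\alpha(z,x,p):=L_\alpha(z,x)-p^{\mathrm T}[g(x)+\nabla g(x)(z-x)],\qquad h_\alpha(x,p):=\max_{z\in X}\Lambda_\alpha(z,x,p).$$

The duality theorem for convex programs with a Slater point [Roc70, Section 28] states that

$$\psi_\alpha(x)=\min_{p\ge0}h_\alpha(x,p), \tag{6}$$

and that the minimizers form the nonempty set $P_\alpha(x)$ of KKT multipliers of (4). For each $p\in P_\alpha(x)$, the point $w_\alpha(x)$ maximizes $\Lambda_\alpha(\cdot,x,p)$ over $X$.

From now on, $\alpha_0>0$ is fixed and $\alpha\ge\alpha_0$.

**Proposition 2.1** (Multipliers and their limits).

(a) *There is a compact set $B\subset\Re^m_+$ that contains $P_\alpha(x)$ for all $x\in X$ and $\alpha\ge\alpha_0$.*

(b) *Let $\alpha_k\ge\alpha_0$, $x^k\in X$, $p^k\in P_{\alpha_k}(x^k)$ and $(x^k,p^k)\to(x,p)$. If $x\in G$ and $\limsup_k\psi_{\alpha_k}(x^k)\le0$, then $(x,p)$ solves* (2).

**Proof.** Since $\varphi\ge0$, (6) gives

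$$\Lambda_{\alpha_0}(z,x,p)\le\Lambda_\alpha(z,x,p)\le\psi_\alpha(x),\qquad x,z\in X,\quad p\in P_\alpha(x). \tag{7}$$

(a) The choice $z=\bar x$ yields
$$\sum_{i=1}^m p_i|g_i(\bar x)|\le\psi_\alpha(x)-L_{\alpha_0}(\bar x,x)\le\|F(x)\|\operatorname{diam}X-L_{\alpha_0}(\bar x,x).$$
The right-hand side is bounded on $X$ and does not involve $\alpha$.

(b) Passing to the limit in (7), we obtain $\Lambda_{\alpha_0}(z,x,p)\le0$ for all $z\in X$. On the other hand, $\Lambda_{\alpha_0}(x,x,p)=-p^{\mathrm T}g(x)\ge0$. Hence $p^{\mathrm T}g(x)=0$, and $z=x$ maximizes $\Lambda_{\alpha_0}(\cdot,x,p)$ over $X$. The gradient at this maximizer is $-[F(x)+\nabla g(x)^{\mathrm T}p]$, so its first-order condition is the remaining part of (2). □

Below, $\ell\in(0,1]$, and $o(\ell)$ denotes a term of absolute value at most $\ell\omega(\ell)$, where $\omega(\ell)\to0$ as $\ell\downarrow0$. The function $\omega$ may depend on $\alpha$ and $r$, but **not on the points or multipliers involved**.

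Let $z_\alpha(x,p)$ be the unique maximizer of $\Lambda_\alpha(\cdot,x,p)$ over $X$. Put
$$D_\alpha(x,p):=\nabla_x\Lambda_\alpha(z_\alpha(x,p),x,p),$$
where $\nabla_x$ is the partial gradient in the second argument.

**Proposition 2.2** (A uniform expansion). *The functions $h_\alpha$ and $D_\alpha$ are continuous on $X\times B$. For $x,y\in X$, $d:=y-x$ and $p\in B$,*

$$h_\alpha(x+\ell d,p)=h_\alpha(x,p)+\ell D_\alpha(x,p)^{\mathrm T}d+o(\ell). \tag{8}$$

**Proof.** A limit of maximizers is a maximizer. Since the maximizer is unique and $X$ is compact, $z_\alpha$ is continuous, and hence so are $h_\alpha$ and $D_\alpha$.

With $x':=x+\ell d$, $z:=z_\alpha(x,p)$ and $z':=z_\alpha(x',p)$, we have

$$\Lambda_\alpha(z,x',p)-\Lambda_\alpha(z,x,p)\le h_\alpha(x',p)-h_\alpha(x,p)\le\Lambda_\alpha(z',x',p)-\Lambda_\alpha(z',x,p).$$

By the mean value theorem, each outer difference equals $\ell\,\nabla_x\Lambda_\alpha(\zeta,\xi,p)^{\mathrm T}d$ for some $\zeta\in\{z,z'\}$ and $\xi\in[x,x']$. Now (8) follows from $\|d\|\le\operatorname{diam}X$ and the uniform continuity of $z_\alpha$ and $\nabla_x\Lambda_\alpha$ on the compact sets $X\times B$ and $X\times X\times B$. □

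## 3 A corrected descent algorithm

Let $x\in X$, $p\in P_\alpha(x)$, $w:=w_\alpha(x)$ and
$$H(x,p):=\nabla F(x)+\sum_{i=1}^mp_i\nabla^2g_i(x).$$
As in [Pat00], the search direction is $d:=y-x$, where $y$ is given by one of two rules.

**(P)** *Projection rule.* Take $y:=w$, and set $\delta\equiv0$.

**(N)** *Approximate Newton rule.* Take any $y\in X\cap T(x)$ such that

$$[F(x)+\Phi_\alpha(y,x,p)-\Phi_\alpha(x,x,p)]^{\mathrm T}(z-y)\ge0,\qquad\forall z\in X\cap T(x). \tag{9}$$

Here $\Phi_\alpha:X\times X\times\Re^m_+\to\Re^n$ is continuous, and is monotone and $C^1$ in its first argument. It satisfies

$$\|\nabla_y\Phi_\alpha(y,x,p)-H(x,p)\|\le\delta(\alpha),\qquad x,y\in X,\quad p\in P_\alpha(x), \tag{10}$$

where $\delta(\alpha)\to0$ as $\alpha\to\infty$.

Problem (9) has a solution, as does every variational inequality with a continuous mapping on a nonempty compact convex set [HaS66]. The SQP method is the case $\Phi_\alpha(y,x,p)=H(x,p)y$, with $\delta\equiv0$.

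For either rule, define

$$\theta:=\tfrac12\delta(\alpha)\big[\|d\|^2+\|w-x\|^2\big]-\big[\varphi(w,x)+\nabla_x\varphi(w,x)^{\mathrm T}d\big]/\alpha \tag{11}$$

and $\theta^+:=\max\{0,\theta\}$. By compactness, $\theta^+\le b[\delta(\alpha)+1/\alpha]$, where $b$ depends only on $X$ and $\varphi$.

**Proposition 3.1** (Descent properties). *Under either rule, and for every $r\ge0$,*

$$D_\alpha(x,p)^{\mathrm T}d\le-\psi_\alpha(x)+\theta, \tag{12}$$

$$v(x+\ell d)\le(1-\ell)v(x)+o(\ell), \tag{13}$$

$$M_\alpha(x+\ell d)\le(1-\ell)M_\alpha(x)+\ell\theta^++o(\ell). \tag{14}$$

**Proof.** Write $e:=w-x$ and $H:=H(x,p)$. Since $z_\alpha(x,p)=w$,

$$D_\alpha(x,p)^{\mathrm T}d=F(x)^{\mathrm T}d-e^{\mathrm T}Hd-\nabla_x\varphi(w,x)^{\mathrm T}d/\alpha.$$

Also $\psi_\alpha(x)=-F(x)^{\mathrm T}e-\varphi(w,x)/\alpha$. So (12) amounts to

$$F(x)^{\mathrm T}(d-e)-e^{\mathrm T}Hd\le\tfrac12\delta(\alpha)\big[\|d\|^2+\|e\|^2\big].$$

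Under (P), the left-hand side is $-d^{\mathrm T}Hd$. This is nonpositive because $F$ is monotone, the $g_i$ are convex and $p\ge0$.

Under (N), let $\Delta:=\Phi_\alpha(y,x,p)-\Phi_\alpha(x,x,p)$. Taking $z=w$ in (9) and using $\Delta^{\mathrm T}d\ge0$, we get
$$F(x)^{\mathrm T}(d-e)\le\Delta^{\mathrm T}(e-d)\le\Delta^{\mathrm T}e.$$
Integrating (10) along $[x,y]$ gives $\|\Delta-Hd\|\le\delta(\alpha)\|d\|$. The left-hand side is therefore at most $(\Delta-Hd)^{\mathrm T}e\le\delta(\alpha)\|d\|\|e\|$, which proves (12).

Since $y\in T(x)$,
$$g_i(x+\ell d)=g_i(x)+\ell\nabla g_i(x)^{\mathrm T}d+o(\ell)\le(1-\ell)g_i(x)+o(\ell).$$
Summing the positive parts gives (13).

Finally, (6), (8) and (12) yield
$$\psi_\alpha(x+\ell d)\le h_\alpha(x+\ell d,p)\le(1-\ell)\psi_\alpha(x)+\ell\theta+o(\ell).$$
Add $r$ times (13), and take the maximum of the result and (13). This gives (14). □

The algorithm is stated in Table 1.

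**Table 1: The corrected algorithm**

---

0. (*Initialization*) Select $x^0\in X$, $\alpha_0>0$, $\Delta\alpha>0$, $\gamma,\beta,\eta\in(0,1)$, $s\in(0,1]$ and $r\ge0$. Put $t:=0$.

1. (*Direction*) Solve (4) at $(x^t,\alpha_t)$ and pick any $p^t\in P_{\alpha_t}(x^t)$. Compute $d^t$ by (P) or (N), and $\theta_t$ by (11).

2. (*Termination*) Stop if $x^t$ itself solves (4) or, under (N), solves (9).

3. (*Null step or line search*) If $(1-\gamma)M_{\alpha_t}(x^t)\le\theta_t$, take a null step: $x^{t+1}:=x^t$ and $\alpha_{t+1}:=\alpha_t+\Delta\alpha$. Otherwise put $\alpha_{t+1}:=\alpha_t$ and $x^{t+1}:=x^t+\ell_td^t$, where $\ell_t$ is the first $\ell$ among $s,s\beta,s\beta^2,\dots$ with
$$M_{\alpha_t}(x^t+\ell d^t)\le(1-\eta\gamma\ell)M_{\alpha_t}(x^t). \tag{15}$$
In either case, increase $t$ by one and return to Step 1.

---

The *original algorithm* of [Pat00] differs only in Step 3. It takes a null step when

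$$(1-\gamma)\psi_{\alpha_t}(x^t)\le\theta_t, \tag{16}$$

and in place of (15) it uses a test with the directional derivative,

$$\psi_{\alpha_t,r}(x^t+\ell d^t)\le\psi_{\alpha_t,r}(x^t)+\eta\ell\,\psi'_{\alpha_t,r}(x^t;d^t). \tag{17}$$

In both algorithms we disregard the option of stopping early at an approximate solution.

## 4 Convergence analysis

The next theorem is the statement of [Pat00, Theorem 4.3], for the corrected algorithm.

**Theorem 4.1** (Global convergence). *Under the hypotheses of Section 1, apply the algorithm of Table 1 with rule* (P) *or* (N)*, any $x^0\in X$ and any $r\ge0$. Then every line search is finite. If the algorithm stops, its last pair $(x^t,p^t)$ solves* (2)*. Otherwise $\{(x^t,p^t)\}$ is bounded, each of its accumulation points solves* (2)*, and*

$$\min_{(x,p)\text{ solves }(2)}\|(x^t,p^t)-(x,p)\|\to0. \tag{18}$$

**Proof.** Put $\mu_t:=M_{\alpha_t}(x^t)\ge0$.

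Suppose that the algorithm stops at $x^t$. Then $x^t\in T(x^t)$, so $x^t\in G$. Moreover $\psi_{\alpha_t}(x^t)\le0$, because either $x^t$ solves (4), or $F(x^t)^{\mathrm T}(z-x^t)\ge0$ on $X\cap T(x^t)$. Proposition 2.1(b), applied to a constant sequence, shows that $(x^t,p^t)$ solves (2).

If $\mu_t=0$, then $x^t$ is feasible in (4) and $\psi_{\alpha_t}(x^t)\le0=L_{\alpha_t}(x^t,x^t)$, so the algorithm stops. Hence $\mu_t>0$ in Step 3. That step has three properties.

**(A)** *A null step gives $\mu_{t+1}\le c[\delta(\alpha_t)+1/\alpha_t]$, with $c$ independent of $t$.* Indeed, $\mu_t\le\theta_t^+/(1-\gamma)$, and increasing $\alpha_t$ raises the objective in (4), and hence the merit value, by at most $(\max\varphi)/\alpha_t$.

**(B)** *A line search gives $\mu_{t+1}\le(1-\eta\gamma\ell_t)\mu_t$.* This is (15).

**(C)** *For each $\alpha$ and $\varepsilon>0$ there is an $\bar\ell>0$ such that a line search with $\alpha_t=\alpha$ and $\mu_t\ge\varepsilon$ accepts any trial step $\ell\le\bar\ell$.* Indeed, in a line search $\theta_t^+\le(1-\gamma)\mu_t$, so (14) gives
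$$M_\alpha(x^t+\ell d^t)\le(1-\gamma\ell)\mu_t+o(\ell).$$
Choose $\bar\ell$ so that the last term is at most $(1-\eta)\gamma\varepsilon\ell$ for all $\ell\le\bar\ell$.

By (C), every line search is finite. We now deduce from (A)–(C) that $\mu_t\to0$ if the algorithm does not stop.

(*Infinitely many null steps.*) Here $\alpha_t\to\infty$, so by (A) the values of $\mu_t$ immediately after null steps tend to zero. By (B), $\mu_t$ does not increase between null steps. Hence $\mu_t\to0$.

(*Finitely many null steps.*) Eventually $\alpha_t$ is constant and $\mu_t$ decreases to some $\varepsilon\ge0$. If $\varepsilon>0$, then (C) gives $\ell_t\ge\min\{s,\beta\bar\ell\}$ for all large $t$. Then (B) forces $\mu_t\to0$, a contradiction.

The sequence $\{(x^t,p^t)\}$ lies in the compact set $X\times B$. Since $v(x^t)\le\mu_t$ and $\psi_{\alpha_t}(x^t)\le\mu_t$, Proposition 2.1(b) shows that every accumulation point solves (2). Compactness then gives (18). □

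**Remark 4.2** (Other update rules). The proof is unchanged if the line search point is replaced by any point of $X$ with no larger value of $M_{\alpha_t}$. One may also reset $r$ within a fixed interval $[0,\bar r]$ at null steps. This adds at most $\bar rv(x^t)\le\bar r\mu_t$ to the merit value, so (A) persists. □

The rest of this section concerns the original algorithm. Since (17) contains a directional derivative, we need the following known formula (cf. [Dan66] and [Pat00, Proposition 2.4]), which follows quickly from (8).

**Lemma 4.3** (Directional derivative). *For $x,y\in X$ and $d:=y-x$,*
$$\psi'_\alpha(x;d)=\min_{q\in P_\alpha(x)}D_\alpha(x,q)^{\mathrm T}d,$$
*and*
$$\psi_\alpha(x+\ell d)\le\psi_\alpha(x)+\ell\psi'_\alpha(x;d)+o(\ell). \tag{19}$$

**Proof.** Let $\sigma$ be the minimum, which is attained because $P_\alpha(x)$ is compact. Applying (6) and (8) at a minimizer gives (19) with $\sigma$ in place of $\psi'_\alpha(x;d)$.

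For the reverse estimate, take $\ell_k\downarrow0$ along which the difference quotient tends to its lower limit. Choose $q^k\in P_\alpha(x+\ell_kd)$ and pass to a subsequence with $q^k\to q\in B$. By (8),
$$\psi_\alpha(x+\ell_kd)=h_\alpha(x,q^k)+\ell_kD_\alpha(x,q^k)^{\mathrm T}d+o(\ell_k).$$
Letting $k\to\infty$ and using the upper estimate, we get $h_\alpha(x,q)\le\psi_\alpha(x)$, so $q\in P_\alpha(x)$. Since $h_\alpha(x,q^k)\ge\psi_\alpha(x)$, the lower limit is at least $D_\alpha(x,q)^{\mathrm T}d\ge\sigma$. □

**Theorem 4.4** (The original algorithm). *Under the same hypotheses, if the original algorithm stops in Step 2, its last pair solves* (2)*. Any infinite sequence $\{(x^t,p^t)\}$ that it generates is bounded.*

*For such a sequence, suppose also that $r=0$, or that $x^t\in G$ for all $t$. Then every accumulation point $(x,p)$ with $x\in G$ solves* (2)*, and* (18) *holds if and only if $v(x^t)\to0$.*

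**Proof.** Termination and boundedness are treated as before. We verify (A)–(C) for $\mu_t:=\max\{0,\psi_{\alpha_t}(x^t)\}$. Property (A) follows from (16) by the same argument.

Consider a line search, and write $x,d,\alpha$ for $x^t,d^t,\alpha_t$. Since $rv(x)=0$, (13) gives $0\le rv(x+\ell d)\le o(\ell)$. Thus $\psi_{\alpha,r}$ and $\psi_\alpha$ have the same value at $x$ and the same derivative $\sigma$ along $d$. By Lemma 4.3, (12) and the failure of (16),
$$\sigma\le-\psi_\alpha(x)+\theta_t<-\gamma\psi_\alpha(x).$$

So (17) implies $\psi_\alpha(x^{t+1})\le(1-\eta\gamma\ell_t)\psi_\alpha(x)$, and taking positive parts gives (B). By (19),
$$\psi_{\alpha,r}(x+\ell d)\le\psi_{\alpha,r}(x)+\ell\sigma+o(\ell).$$
If $\mu_t\ge\varepsilon$, then $\sigma\le-\gamma\varepsilon$, and (17) holds as soon as the last term is at most $(1-\eta)\gamma\varepsilon\ell$. This is (C).

Hence $\mu_t\to0$, and Proposition 2.1(b) applies to every accumulation point with $x\in G$. If $v(x^t)\to0$, all accumulation points are of this kind, and (18) follows. The converse holds by the continuity of $v$. □

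**Remark 4.5** (Affine constraints). If $g$ is affine and $x^0\in X\cap G$, then $T(x)=G$ and all iterates are feasible. Also $\mu_t>0$ in Step 3, so the line searches are finite by (C). In this case the theorem of [Pat00] holds as stated, for every $r\ge0$. □

## 5 Three counterexamples

In each example, $n=m=1$ and $\varphi(y,x)=\frac12(y-x)^2$, and all hypotheses of [Pat00, Theorem 4.3] hold. At every iterate, the projection rule and the SQP rule give the same point $y=w$, so the examples apply to both. Formula (11) reduces to $\theta=d^2/(2\alpha)$.

### 5.1 Stalling at an infeasible point

Let all parameters, including $r\ge0$, be arbitrary. Take
$$X=[-1,1],\qquad g(x)=x,\qquad F(x)=x-r-2,\qquad x^0=1.$$
The mapping $F$ is strongly monotone, and the solution of (1) is $0$.

For $x\in[0,1]$ we have $X\cap T(x)=[-1,0]$ and $y=w=0$. Hence
$$\psi_\alpha(x)=(x-r-2)x-x^2/(2\alpha).$$
In particular, $\psi_\alpha(1)<0<\theta$ for all $\alpha$. The original algorithm takes null steps forever, and $x^t=1\notin G$ for all $t$.

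Changing the test (16) alone cannot help. The function $\psi_{\alpha,r}$ is nonnegative on $[-1,0]$. On $[0,1]$ it equals $x^2-2x-x^2/(2\alpha)$, which is strictly decreasing. So for every $\alpha$, the infeasible point $1$ is its unique minimizer over $X$, and no descent step for $\psi_{\alpha,r}$ can leave it.

### 5.2 Stalling after a strictly feasible start

Take
$$X=[-2,2],\qquad g(x)=x^2-1,\qquad F\equiv-1,\qquad x^0=0,$$
with $r=0$, $\alpha_0=4$, $\gamma=\frac12$ and $s=1$. The solution is $1$.

Near $0$ we have $y=w=2$ and $\psi_4(x)=(2-x)-(2-x)^2/8$. Therefore $\psi_4(0)=\frac32$, $\theta_0=\frac12$ and $\psi_4'(0;2)=-1$. The test (16) fails, and a line search is made.

At $x=2$ we have $X\cap T(2)=[-2,\frac54]$, $y=w=\frac54$ and
$$\psi_\alpha(2)=-\tfrac34-\tfrac{9}{32\alpha}<0.$$
The unit step thus satisfies (17), and $x^1=2\notin G$. From then on, (16) holds at every iteration.

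### 5.3 Jamming at a feasible point

Take
$$X=[-1,1],\qquad g(x)=x,\qquad F\equiv1,$$
with $r=\alpha_0=4$, $\gamma=\eta=\frac12$, $\beta=\frac15$ and $s=1$. The solution is $-1$.

Let $x\in(0,1]$ and $u:=1+x$. Then $y=w=-1$, $p=0$, $d=-u$, and
$$\psi_4(x)=u-u^2/8,\qquad\theta=u^2/8,\qquad\psi'_{4,4}(x;d)=-u(1-u/4)-4u<-4u.$$
The formula for $\psi_4$ holds on all of $X$. The test (16) would require $u\ge\frac83$, so no null step occurs. Two facts determine the line search.

- A step with $\ell\le x/u$ is accepted. It stays in $[0,1]$, where $\psi_{4,4}$ is concave.
- A step with $\ell\ge4x/u$ is rejected. It decreases $\psi_{4,4}$ by at most $\ell u+4x\le2\ell u$, while (17) demands more than $2\ell u$.

Define $x^t$ and $u_t=1+x^t$ by
$$1/u_t=\prod_{j>t}(1-5^{-j}),\qquad t=0,1,\dots$$
Then
$$5^{-t-1}\le x^t/u_t=1-\prod_{j>t}(1-5^{-j})\le\sum_{j>t}5^{-j}=5^{-t}/4,$$
so $x^t\in(0,\frac13]$.

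At $x^t$, the trial steps $1,\dots,5^{-t}$ are rejected and $5^{-t-1}$ is accepted. The next value of $u$ is $(1-5^{-t-1})u_t=u_{t+1}$. Started at $x^0$, the original algorithm therefore generates exactly this sequence. Its limit $0$ is feasible but does not solve (1).

## 6 Final remarks

The examples locate two gaps in the proof in [Pat00]. When $\alpha_t\to\infty$, that proof derives feasibility of the limit from an upper bound on $\psi_{\alpha_t}(x^t)$, which Sections 5.1 and 5.2 show to be impossible. When $\alpha_t$ is eventually constant, it passes to the limit in directional derivatives. In Section 5.3, however, $\psi'_{4,4}(x^t;d^t)\to-\frac{19}4$, whereas $\psi'_{4,4}(0;-1)=-\frac34$.

The examples also account for the restrictions in Theorem 4.4. The condition $v(x^t)\to0$ is not automatic when $r=0$, and it is not sufficient when $r>0$.

The correction requires no additional subproblem, and $M_\alpha=\psi_{\alpha,r}$ on $X\cap G$. Taking $z=x$ in (7) gives $\psi_\alpha(x)\ge-\|p\|_\infty v(x)$ for $p\in P_\alpha(x)$. The two functions therefore also agree wherever $r\ge1+\|p\|_\infty$.

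Unlike $\psi_{\alpha,0}$, the function $M_\alpha$ contains the constraint violation even when $r=0$. Theorem 4.1 nevertheless achieves the main aim of [Pat00]: convergence for merely monotone $F$, with no lower bound on $r$ and no knowledge of problem constants. We make no claim about convergence rates, or about the finiteness of the number of null steps under strong monotonicity.
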